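# EXACT SPARSITY EVOLUTION FOR NONCONVEX NEURAL PRUNING AT A NEARLY OPTIMAL LOCALIZATION RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic pruning seeks a mask distribution of minimal expected loss at each sparsity level. The Sparsity Evolutionary Fokker-Planck-Kolmogorov equation (SFPK) of Mo, Shi and Pan is meant to follow this optimum using transitions of bounded speed $r$, the localization radius. We first show that the hypotheses of their convergence theorem are inconsistent, and that its conclusion fails for an analytic loss at every finite $r$. We then construct an explicit convex regularizer, independent of the loss, with which the conclusion holds for **every Lipschitz loss**. Started at the regularized optimum, the SFPK has a unique strong solution, this solution is the global minimizer at every sparsity level, and the discrete transitions converge to it in total variation. For the quadratic sparsity function on $d$ parameters, accuracy $\epsilon$ in the original objective costs a radius polynomial in $d$ and $1/\epsilon$. Under weak interaction the radius is $O(d\epsilon^{-2}\log(1/\epsilon))$, and we prove that every loss-independent regularizer needs $\Omega(d\epsilon^{-2})$.

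## 1 INTRODUCTION

Neural pruning removes parameters from a trained network while keeping its loss small. A natural strategy is to raise the sparsity gradually and repair the masks along the way. Mo et al. (2025) formalize this for distributions of masks. Their main theorem (Proposition 3, stated formally as Proposition 6) asserts that greedy local transitions converge to a transport equation, the SFPK, whose solution is the optimal mask distribution at every sparsity level.

*Can local transitions follow the global optimum of a nonconvex loss?* For the original objective they cannot. When one valley of the loss overtakes another, optimal mass passes between them without ever occupying the ridge, which no bounded velocity can reproduce. The published hypotheses do not single out a class of losses that avoid this, because no loss satisfies them.

*Can a small change of the objective make the evolution exact?* The objective already contains a convex regularizer, so it is natural to look for a better one. We construct a nonlocal regularizer that keeps a thin layer of mass along the routes leading out of every occupied region. Reweighting the masks can then be carried out by slow transport, wherever the valleys lie.

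**Contributions.** 1) We prove exactness, uniqueness and a convergence rate for the regularized SFPK, assuming only that the loss is Lipschitz (Theorem 1). 2) Under weak interaction, we show that its radius is optimal in both $d$ and $\epsilon$ among all loss-independent regularizers, up to one logarithm (Proposition 2). 3) We determine the optimal radius for arbitrary local evolutions in high dimension and attain it with finitely many particles (Propositions 1 and 3).

The table gives the radius for accuracy $\epsilon$, with quadratic sparsity, a bounded Lipschitz constant and no interaction.

| Curve to be followed | Necessary | Sufficient |
|---|---|---|
| Minimizers with a penalty $\int\varphi(\text{density})$ | $c_d\,\epsilon^{1-d}$ | |
| Minimizers with any loss-independent penalty | $c\,d\epsilon^{-2}$ | $Cd\epsilon^{-2}\log(1/\epsilon)$, by the SFPK |
| Any local curve, after an initial transient | $c\,\epsilon^{-2}$ | $C\epsilon^{-2}$ |

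## 2 RELATED WORK

The closest work is Mo et al. (2025), from which we take the objective, the local transitions and the form of the drift. It extends the single-mask dynamics of Mo et al. (2023).

Other global guarantees concern dynamics without a speed limit. Mean-field Langevin dynamics converges under logarithmic cooling (Chizat, 2022). Bolte et al. (2022) replace the entropy by other integrals of the density and prove convergence on the circle. Molin et al. (2025) and Aubert (2026) add a control field that makes the law follow a prescribed curve of minimizers with such a penalty. Proposition 2 shows that, in our setting, every penalty of this kind forces a speed exponent that grows with $d$. Birth-death methods (Lu et al., 2019; De Castro et al., 2026) cross barriers by creating mass at a distance, which local transitions forbid.

Our proofs borrow several ideas. The series in Definition 1 is the weight construction of Rubio de Francia (1984). The stability of Gibbs densities in Lemma 3 underlies the exponential mechanism (McSherry & Talwar, 2007). Treating the regularizer implicitly follows Jordan et al. (1998). Proposition 2 reduces to a smoothness bound for soft-max maps, a subject studied by Epasto et al. (2020), and uses symmetrization and interlacing as in Braga et al. (2025). Our particle update adapts pairwise Frank-Wolfe (Lacoste-Julien & Jaggi, 2015).

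## 3 PRELIMINARIES

**Basic Notations.** Let $d\ge3$. We divide masks and radii by $\sqrt d$, so that the kernel of Mo et al. becomes $\kappa(m,m')=e^{-|m-m'|^2}$. We write $\langle f,\pi\rangle=\int f\,d\pi$. Distributions may be singular. The bound $W_\infty(\pi,\pi')\le h$ means that some coupling moves every point by at most $h$. Pinsker's inequality reads $\mathrm{KL}(\sigma\|\sigma')\ge\frac12\|\sigma-\sigma'\|_1^2$.

**Sparsity Levels.** Fix a target sparsity $\bar t$ and a band width $\rho\ge0$, and let $M_t=\{t\le s\le t+\rho\}$ for $t\in[0,\bar t]$. We assume that $\{0\le s\le\bar t+\rho\}$ is compact, that the soft sparsity $s$ is smooth near it with $\nabla s\ne0$, and that $X=M_0$ is connected.

The flow $\Phi_t$ of $\mathbf n=\nabla s/|\nabla s|^2$ maps $X$ onto $M_t$, and we use it to identify the two sets. At level $t$, gradients, speeds and $W_\infty$ refer to the intrinsic metric of $M_t$. The distance $\mathrm{dist}$ and the balls $B(x,a)$ refer to $X$. Densities are taken with respect to the normalized volume $\ell$ of $X$. Put
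$$\mathsf h(a)=1+\sup_x\log\frac1{\ell(B(x,a))}.$$

The **spherical case** is $s=1-|m|^2$, $\rho=0$, $\bar t<1$. This is the sparsity function in Appendix A.1 of Mo et al. (2025). The usual covering bound then gives $\mathsf h(a)\le1+d\log(1+4/a)$.

**Probabilistic Soft Pruning.** Let $L$ be a Lipschitz loss and $\lambda\in[0,1]$. Write $L_t=L\circ\Phi_t$ and $\kappa_t(x,y)=\kappa(\Phi_tx,\Phi_ty)$. Let $G\ge1$ bound their Lipschitz constants in each of $t,x,y$. In the spherical case, $G$ depends only on $\mathrm{Lip}(L)$ and $\bar t$. With $K_t\nu=\int\kappa_t(\cdot,y)\,\nu(dy)$ and $\|\nu\|_t^2=\langle K_t\nu,\nu\rangle$, define
$$\mathcal L_t[\pi]=\langle L_t,\pi\rangle+\tfrac\lambda2\|\pi\|_t^2,\qquad F_t[\pi]=L_t+\lambda K_t\pi,\qquad \mathcal E_t[\pi]=\mathcal L_t[\pi]-\min\mathcal L_t .$$
The functional $\mathcal L_t$ is $2G$-Lipschitz in $t$ and in the 1-Wasserstein distance $W_1$ of $X$. Positive definiteness of $\kappa$, together with $2-2\kappa(m,m')\le2|m-m'|^2$, gives
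$$\|K_t\nu\|_\infty\le\|\nu\|_t,\qquad \|\pi-\pi'\|_t^2\le2W_\infty(\pi,\pi')^2. \tag{1}$$

**Sparsity Evolution.** The drift in equation (8) of Mo et al. (2025) can be rewritten so that their SFPK reads
$$\partial_t\pi_t=-\nabla\cdot[T\pi_t],\qquad T=\mathbf n+r\,\mathbf g/|\mathbf g|. \tag{2}$$
Here $\mathbf g$ is the component of $-\nabla F_t[\pi_t]$ tangent to the level sets of $s$, and their radius is $r_t=(r^2+|\mathbf n|^2)^{1/2}$.

We call a curve $(\pi_t)$ **$r$-local** if $\pi_t$ is the law of $m_t$ for a random Lipschitz path with $m_t\in M_t$ and $|\dot m_t-\mathbf n(m_t)|\le r$. By the superposition principle, a weakly continuous solution of a continuity equation with bounded velocity is the marginal flow of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). Hence solutions of (2) are $r$-local.

## 4 METHODOLOGY

We first explain why the objective must change (Proposition 1). We then introduce the regularizer and state the main theorem, show that its radius is nearly optimal (Proposition 2), and give a particle method (Proposition 3). The proofs are in Appendix A.

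### 4.1 Limits of the Original Equation

Let $w(t)$ be the least loss at sparsity $t$. Assumptions (A1) and (A4) of Mo et al. (2025) imply $0<w(t')-w(t)<\beta(t'-t)^2$ for all $t<t'$. Summing the upper bound over $N$ equal subintervals and letting $N\to\infty$ gives a contradiction. Their (A3) asks that $|m'-m|\le C|s(m')-s(m)|$ for $m'$ near $m$, which fails along any regular level set. Dropping (A3) and (A4) makes the conclusion false.

**Proposition 1 (Cost of Locality).** *Consider the spherical case with $\bar t=1/2$ and $d\ge4$ even. There is an analytic loss satisfying (A1), with $G$ bounded by an absolute constant, such that the following holds for $0<\epsilon\le1/4$. If an $r$-local curve has $\mathcal E_t[\pi_t]\le\epsilon$ on $[1/8,3/8]$, then*
$$r\ge\frac1{5\epsilon(\epsilon+\lambda/d)}.$$
*In particular, no curve of optimal mask distributions is $r$-local for any finite $r$. The last statement also holds for $0<\rho\le1/4$.*

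### 4.2 An Exact SFPK

The construction starts from a Markov kernel that depends only on the geometry. For a transition density $H(y,x)$, write $H\zeta(y)=\int H(y,x)\zeta(x)\,\ell(dx)$, and let $H^*$ be the adjoint acting on densities.

**Lemma 1 (Spreading Kernel).** *There are a Markov density $H$ and a constant $\Lambda\ge\max(1,\operatorname{diam}X)$ such that $\inf H>0$, the functions $H(\cdot,x)$ are uniformly integrable, and, at every level $t$,*
$$|\zeta(y)-\langle\zeta,\ell\rangle|\le\Lambda\,H|\nabla\zeta|(y)\qquad\text{for all Lipschitz }\zeta\text{ and all }y. \tag{3}$$
*In the spherical case we can take $\Lambda=4$ in every dimension. There, $H(y,\cdot)$ is the law of a uniform point on a uniformly chosen half great circle from $y$ to $-y$.*

**Definition 1 (Regularized Pruning).** Fix $\alpha\in(0,1)$ and $\tau>0$. Define the Markov operator $A$ and its inverse by
$$A=(1-\alpha)\sum_{j\ge0}\alpha^jH^j,\qquad A^{-1}=\frac{I-\alpha H}{1-\alpha}.$$
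For a distribution $\pi$, let $\sigma=(\pi-\alpha H^*\pi)/(1-\alpha)$, so that $\pi=A^*\sigma$. Set $\mathcal Q[\pi]=\mathrm{KL}(\sigma\|\ell)$ if $\sigma$ is a probability density, and $\mathcal Q[\pi]=\infty$ otherwise. The regularized objective is
$$\mathcal G_t=\mathcal L_t+\tau\mathcal Q.$$
We denote its unique minimizer by $\pi_t^*=A^*\sigma_t^*$, and the gap by $\mathcal D_t[\pi]=\mathcal G_t[\pi]-\mathcal G_t[\pi_t^*]$.

**Remark 1.** The functional $\mathcal Q$ is convex and does not involve the loss. A sample of $\pi$ is a sample of $\sigma$ that is scattered with probability $\alpha$. The scattered mass is what carries probability across ridges.

**Definition 2 (Local Distributional Transition).** Given $\tilde\pi_t$ with $\mathcal Q[\tilde\pi_t]<\infty$, let
$$\tilde\pi_{t+\Delta t}=\arg\min\big\{\langle F_{t+\Delta t}[\tilde\pi_t],\pi\rangle+\tau\mathcal Q[\pi]\ :\ W_\infty(\pi,\tilde\pi_t)\le r\Delta t\big\}, \tag{4}$$
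with $W_\infty$ taken at level $t+\Delta t$.

In the original coordinates, each mask follows $\mathbf n$ for time $\Delta t$ and then moves by at most $r\Delta t$. This is a local transition in the sense of Mo et al., with radius $r+\sup|\mathbf n|$. The objective in (4) is their linearized objective plus $\tau\mathcal Q$.

The corresponding equation is (2) with $\mathbf g=-\nabla\psi_t$, the gradient being taken in $M_t$, where
$$\psi_t=L_t+\lambda K_t\pi_t+\tau A^{-1}\log\sigma_t$$
is the first variation of $\mathcal G_t$. At a minimizer $\mathbf g$ vanishes, so (2) needs an interpretation there. Following Filippov (1988), we allow any velocity of norm at most $r$ in place of $r\mathbf g/|\mathbf g|$.

**Definition 3 (Strong Solution).** A curve $\pi_t=A^*\sigma_t$ is a strong solution of the regularized SFPK if $\log\sigma$ is bounded, $\partial_t\sigma\in L^1(dt\,d\ell)$, and there is a tangent field $v$ with $|v|\le r$ such that, for almost every $t$:

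- $\psi_t$ is Lipschitz, and $v=r\mathbf g/|\mathbf g|$ almost everywhere on $\{\mathbf g\neq0\}$;
- $\langle\zeta,\partial_t\pi_t\rangle=\langle\nabla\zeta\cdot v,\pi_t\rangle$ for all Lipschitz $\zeta$ on $X$.

The term $\mathbf n$ of (2) is absorbed by the identification $\Phi_t$.

**Theorem 1 (Exact Sparsity Evolution).** *Let $L$ be any Lipschitz loss, and suppose that*
$$r\ge\frac{14\Lambda\gamma}{\alpha},\qquad\text{where }\ \gamma=\frac{4G}\tau\Big(1+\sqrt{\lambda/\tau}\Big).$$

1. *(Exactness.) The curve $(\pi_t^*)_{t\in[0,\bar t]}$ is the unique strong solution of the regularized SFPK that starts from $\pi_0^*$.*
2. *(Convergence.) There is $\eta>0$, depending only on the geometry, $G$ and $\tau$, with the following property. If $\gamma\Delta t\le1/2$ and $\mathcal D_0[\tilde\pi_0]+2\lambda r^2\Delta t/\gamma\le\eta$, then at every grid point*
$$\frac\tau2\|\tilde\pi_t-\pi_t^*\|_1^2\le\mathcal D_t[\tilde\pi_t]\le e^{-\gamma t/2}\,\mathcal D_0[\tilde\pi_0]+\frac{2\lambda r^2}{\gamma}\Delta t.$$
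3. *(Accuracy.) For all $t$ and $\pi$,*
$$\mathcal E_t[\pi]\le\mathcal D_t[\pi]+4G\Lambda\alpha+\tau\,\mathsf h(\Lambda\alpha).$$

*In particular, let $0<\epsilon\le1$, $\mathsf h=\mathsf h(\epsilon/(8G))$, $\alpha=\epsilon/(8G\Lambda)$ and $\tau=\epsilon/(2\mathsf h)$. Then the solution satisfies $\sup_t\mathcal E_t[\pi_t^*]\le\epsilon$, and the condition on the radius is*
$$r\ge896\,G^2\Lambda^2\,\frac{\mathsf h}{\epsilon^2}\Big(1+\sqrt{2\lambda\mathsf h/\epsilon}\Big). \tag{5}$$

**Remark 2.** In the spherical case with bounded $G$, the radius (5) is $O(d\epsilon^{-2}\log(2/\epsilon))$ under weak interaction, $\lambda\le\epsilon/\mathsf h$. For all $\lambda\le1$ it is $O(d^{3/2}\epsilon^{-5/2}\log^{3/2}(2/\epsilon))$. If $\lambda>0$ and $\pi_t^{\rm opt}$ minimizes $\mathcal L_t$, first-order optimality gives $\frac\lambda2\|\pi_t^*-\pi_t^{\rm opt}\|_t^2\le\epsilon$. So the original optimal curve is recovered as $\epsilon\to0$, uniformly in $t$.

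**Remark 3.** Mo et al. start their evolution at the optimum. In the spherical case this knowledge is unnecessary. Subtract a constant so that $|L_t|\le5G$, and replace $L_t$ by $\min(1,t/t_0)L_t$. By symmetry, $\pi_0^*$ is then uniform. The objective is unchanged for $t\ge t_0$, and $G$ grows by a factor $O(1/t_0)$.

### 4.3 Optimality of the Radius

A **memoryless rule** assigns a distribution $\Pi_t(L_t)$ to each level $t$ and each loss $L_t$ on that level. Minimizing $\mathcal L_t$ plus any loss-independent penalty is such a rule, even if the penalty depends on $t$. We call the rule **$(r,\epsilon)$-admissible** if, whenever $L_t(x)$ is 1-Lipschitz in each variable, the curve $\Pi_t(L_t)$ is $r$-local and has $\mathcal E_t\le\epsilon$ throughout.

**Proposition 2 (Lower Bounds for Regularizers).** *Consider an $(r,\epsilon)$-admissible rule in the spherical case, with $\bar t=1/2$, $\epsilon>0$ and $\epsilon+\lambda/d\le1/16$.*

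1. *There are absolute constants $c,d_0>0$ such that $r\ge c\,d\,(\epsilon+\lambda/d)^{-2}$ for $d\ge d_0$.*
2. *If $\lambda=0$ and the rule minimizes $\langle L_t,u\rangle+\int\varphi(u)\,d\ell$ over densities $u$, with $\varphi$ strictly convex, then $r\ge c_d\,\epsilon^{1-d}$.*

**Remark 4.** Under weak interaction, part 1 matches (5) up to the factor $\log(2/\epsilon)$. Part 2 covers the Boltzmann entropy and the penalties of swarm gradient dynamics.

### 4.4 Pruning via Interacting Particles

The factor $d$ can be removed by giving up memorylessness. Consider the spherical case. Fix an integer $N\ge2$ and a $1/N$-net of $X$ with $n_0\le(1+4N)^d$ points.

**Algorithm 1.** Use $Nn_0$ particles, with empirical distribution $\hat\pi_t$. Keep one particle, a scout, at each point of the net. Start the others anywhere, for instance at the dense mask. In each round of length $N^{-2}$:

1. Evaluate $F_t[\hat\pi_t]$ at all particles.
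2. Move the $n_0$ non-scouts with the largest values, along great circles at constant angular speed, to the scout with the smallest value.

**Proposition 3 (Dimension-free Radius).** *The curve $\hat\pi_t$ is $4N^2$-local, and $\mathcal E_t[\hat\pi_t]\le CG(e^{-Nt}+1/N)$ with an absolute constant $C$.*

Together with Proposition 1, this shows that the optimal radius for accuracy $\epsilon$ on $[1/8,1/2]$ is $\Theta(\epsilon^{-2})$, for every $\lambda\in[0,1]$ and all even $d\ge\max(4,\lambda/\epsilon)$.

## 5 CONCLUSIONS

With a suitable convex regularizer, the SFPK follows the global optimum exactly for every Lipschitz loss, at a radius that is nearly optimal under weak interaction. These results concern locality and do not give an efficient pruning algorithm. Step (4) is an infinite-dimensional convex program, $\eta$ may be exponentially small in $d$, and Algorithm 1 uses exponentially many particles. Discontinuous mask polarizers are not covered. We do not know whether the last factor in (5) is necessary under strong interaction.

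## A THEORETICAL RESULTS

### A.1 Proof of the Main Theorem

*Proof of Lemma 1.* Let $k=\dim X$. We use the classical bound
$$|\zeta(y)-\langle\zeta,\ell\rangle|\le C\int|\nabla\zeta(x)|\,\mathrm{dist}(x,y)^{1-k}\,\ell(dx).$$
It holds on closed connected manifolds by the gradient estimate for the Green function (Aubin, 1998, Theorem 4.13), and on bounded connected smooth domains (Hajłasz, 2001). Take $H(y,\cdot)$ proportional to $\mathrm{dist}(\cdot,y)^{1-k}$. The normalizing constants are bounded above and below. So $H$ is bounded below, and $H(\cdot,x)$ is bounded in $L^p$ for $1<p<k/(k-1)$. The metrics of the $M_t$ are uniformly equivalent, which gives (3).

In the spherical case, $|\zeta(x)-\zeta(y)|$ is at most the integral of $|\nabla\zeta|$ over the half great circle from $y$ through $x$, for almost every $x$. If $x\sim\ell$, this half circle is uniformly distributed, and its length is less than 4. Averaging gives (3). The density of the kernel is $c_d(\sin\mathrm{dist}(x,y))^{2-d}\ge c_d$, and it is uniformly integrable by rotation invariance. □

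**Lemma 2 (Reweighting Is Local).** *Let $\pi=A^*\sigma$ for a probability density $\sigma$. Suppose that $\nu\in L^1$ has integral zero and $H^*|\nu|\le\theta H^*\pi$, where $\theta>0$. Then, for Lipschitz $\zeta$,*
$$|\langle\zeta,\nu\rangle|\le\frac{\Lambda\theta}\alpha\langle|\nabla\zeta|,\pi\rangle. \tag{6}$$
*If moreover $\pi'=\pi+\nu\ge\pi/2$, then $W_\infty(\pi,\pi')\le2\Lambda\theta/\alpha$.*

*Proof.* By (3), $|\langle\zeta,\nu\rangle|\le\Lambda\langle|\nabla\zeta|,H^*|\nu|\rangle$. Since $\pi=(1-\alpha)\sigma+\alpha H^*\pi\ge\alpha H^*\pi$, this proves (6).

Let $h=2\Lambda\theta/\alpha$. Take a closed set $E$, its closed $h$-neighborhood $E_h$, and $R=E_h\setminus E$. Let $\zeta=(1-\varrho/h)_+$, where $\varrho$ is the distance to $E$ at the current level. Then $|\nabla\zeta|\le1_R/h$ almost everywhere, and (6) gives
$$\tfrac12\pi(R)\ge\langle\zeta,\pi-\pi'\rangle=\pi(E)-\pi'(E_h)+\int_R\big(\zeta\,d\pi+(1-\zeta)\,d\pi'\big).$$
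The last integral is at least $\pi(R)/2$. Hence $\pi(E)\le\pi'(E_h)$ for every closed $E$. By the theorem of Strassen (1965), this is equivalent to $W_\infty(\pi,\pi')\le h$. □

**Lemma 3 (The Optimal Curve).** *The minimizers in Definitions 1 and 2 exist and are unique. The first variation $\psi_t$ is constant at $\pi_t^*$. For every probability density $\sigma$ and $\pi=A^*\sigma$,*
$$\mathcal D_t[\pi]=\tau\mathrm{KL}(\sigma\|\sigma_t^*)+\tfrac\lambda2\|\pi-\pi_t^*\|_t^2\ \ge\ \tfrac\tau2\|\sigma-\sigma_t^*\|_1^2\ \ge\ \tfrac\tau2\|\pi-\pi_t^*\|_1^2. \tag{7}$$
*Moreover,*
$$|\log\sigma^*_{t'}-\log\sigma^*_t|\le\gamma|t'-t|, \tag{8}$$
*and there is $\eta>0$, depending only on the geometry, $G$ and $\tau$, such that*
$$\mathcal D_t[\pi]\le\eta\quad\Longrightarrow\quad H^*\pi_t^*\le2H^*\pi. \tag{9}$$

*Proof.* Work in the variable $\sigma$. The entropy is strictly convex, and its sublevel sets are weakly compact in $L^1$. The other terms are convex and continuous, and the constraint in (4) is convex and closed. This gives existence and uniqueness.

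Compare $\sigma_t^*$ with $(1-\theta)\sigma_t^*+\theta\sigma$, use convexity of the entropy, and let $\theta\to0$. This shows that $\sigma_t^*$ also minimizes $\langle V_t,\sigma\rangle+\tau\mathrm{KL}(\sigma\|\ell)$, where $V_t=AF_t[\pi_t^*]$. Hence
$$\sigma_t^*\propto e^{-V_t/\tau}. \tag{10}$$
Taking logarithms and applying $A^{-1}$ shows that $\psi_t$ is constant. Expanding $\mathcal L_t$ around $\pi_t^*$ and using (10) gives the identity in (7). The inequalities follow from Pinsker's inequality and the fact that $A^*$ contracts $L^1$.

For (8), put $\nu=\pi^*_{t'}-\pi^*_t$, $a=\|\sigma^*_{t'}-\sigma^*_t\|_1$ and $B=2G|t'-t|$. Then
$$V_{t'}-V_t=b+\lambda AK_t\nu,\qquad b=A\big(F_{t'}[\pi^*_{t'}]-F_t[\pi^*_{t'}]\big),\qquad |b|\le B.$$
Integrating against $\sigma^*_{t'}-\sigma^*_t$ and using (10), we obtain
$$\tau\mathrm{KL}(\sigma^*_{t'}\|\sigma^*_t)+\tau\mathrm{KL}(\sigma^*_t\|\sigma^*_{t'})+\lambda\|\nu\|_t^2=-\langle b,\sigma^*_{t'}-\sigma^*_t\rangle\le Ba.$$
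Thus $\lambda\|\nu\|_t^2\le Ba-\tau a^2\le B^2/(4\tau)$. By (1), $\|V_{t'}-V_t\|_\infty\le B(1+\sqrt{\lambda/\tau})$. The logarithm of the normalized density (10) changes by at most $2/\tau$ times this amount, which is (8).

For (9), let $c_0=\inf H$. By (10), $\sigma_t^*\le e^{2G\Lambda/\tau}$. For every $R>0$ and every $x$,
$$H^*(\sigma_t^*-\sigma)_+(x)\le R\|\sigma_t^*-\sigma\|_1+e^{2G\Lambda/\tau}\int_{\{y:\,H(y,x)>R\}}H(y,x)\,\ell(dy).$$
Choose $R$ by uniform integrability, and then $\eta$ by (7), so that each term is at most $c_0/2$. Since $H^*\sigma\ge c_0$, we get $H^*\sigma_t^*\le2H^*\sigma$. Now apply the positive operator $A^*$, which commutes with $H^*$. □

*Proof of Theorem 1.* We will use twice that, by (7), $\nu=\pi-\pi_t^*$ satisfies
$$\tfrac{\lambda G}2\|\nu\|_1^2\le\tfrac G\tau\mathcal D_t[\pi]\le\tfrac\gamma4\mathcal D_t[\pi]. \tag{11}$$

**Step 1: the optimal curve is a solution.** By (8), $|\dot\sigma^*_t|\le\gamma\sigma^*_t$, and hence $|\dot\pi^*_t|\le\gamma\pi^*_t$. By (6), every Lipschitz function $\zeta(t,x)$ satisfies
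$$\Big|\int\langle\zeta,\dot\pi_t^*\rangle\,dt\Big|\le r\int\langle|\nabla\zeta|,\pi_t^*\rangle\,dt.$$
Apply the Hahn-Banach theorem in the space of tangent fields integrable for $d\pi_t^*\,dt$. It gives $v$ with $|v|\le r$ and $\int\langle\zeta,\dot\pi_t^*\rangle\,dt=\int\langle\nabla\zeta\cdot v,\pi_t^*\rangle\,dt$. For almost every $t$, the identity of Definition 3 then holds on a countable dense subset of $C^1(X)$, and by approximation for all Lipschitz functions. Finally, $\log\sigma^*$ is bounded and $\mathbf g=0$, by Lemma 3 and (10).

**Step 2: uniqueness.** Let $\pi_t$ be a strong solution. Put $\nu=\pi_t-\pi_t^*$, $f=\sigma_t/\sigma_t^*$ and $\mathcal D(t)=\mathcal D_t[\pi_t]$. Up to a constant, $\psi_t=\lambda K_t\nu+\tau A^{-1}\log f$. The function $\mathcal D$ is absolutely continuous, and differentiating (7) gives
$$\dot{\mathcal D}=\langle\psi_t,\dot\pi_t-\dot\pi_t^*\rangle-\tau\langle f-1-\log f,\dot\sigma_t^*\rangle+\tfrac\lambda2\langle\dot K_t\nu,\nu\rangle. \tag{12}$$

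Suppose that $\mathcal D(t)\le\eta$, and let $\omega=\dot\pi_t^*-\gamma\nu$. Then $|\omega|\le\gamma(2\pi_t^*+\pi_t)$, so $H^*|\omega|\le5\gamma H^*\pi_t$ by (9). The equation and (6) yield
$$\langle\psi_t,\dot\pi_t\rangle=-r\langle|\nabla\psi_t|,\pi_t\rangle\le\langle\psi_t,\omega\rangle.$$
The first term of (12) is therefore at most
$$-\gamma\langle\psi_t,\nu\rangle=-\gamma\big(\lambda\|\nu\|_t^2+\tau\mathrm{KL}(\sigma_t\|\sigma_t^*)+\tau\mathrm{KL}(\sigma_t^*\|\sigma_t)\big).$$
Since $f-1-\log f\ge0$ and $-\dot\sigma_t^*\le\gamma\sigma_t^*$, the second term is at most $\gamma\tau\mathrm{KL}(\sigma_t^*\|\sigma_t)$. The third is at most $\gamma\mathcal D/4$ by (11).

Thus $\dot{\mathcal D}\le-\gamma\mathcal D/2$ almost everywhere on $\{\mathcal D\le\eta\}$. If $\mathcal D(0)=0$, then $\mathcal D$ vanishes identically. This proves part 1.

**Step 3: the discrete transitions.** Let $t'=t+\Delta t$ and $\theta=\gamma\Delta t\le1/2$, and suppose that $\mathcal D_t[\tilde\pi_t]\le\eta$. By (8), the function $q=\sigma_{t'}^*-(1-\theta)\sigma_t^*$ satisfies $0\le q\le3\theta\sigma_t^*$. Its integral is $\theta$. Consider the competitor
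$$\sigma'=(1-\theta)\tilde\sigma_t+q,\qquad\pi'=A^*\sigma'.$$
We have $\pi'\ge\tilde\pi_t/2$ and $|\pi'-\tilde\pi_t|\le\theta\tilde\pi_t+3\theta\pi_t^*$. By (9), $H^*|\pi'-\tilde\pi_t|\le7\theta H^*\tilde\pi_t$. Lemma 2 gives $W_\infty(\tilde\pi_t,\pi')\le14\Lambda\theta/\alpha\le r\Delta t$, so $\pi'$ is feasible in (4).

Because $\sigma_{t'}^*=(1-\theta)\sigma_t^*+q$, joint convexity of relative entropy gives
$$\mathrm{KL}(\sigma'\|\sigma_{t'}^*)\le(1-\theta)\,\mathrm{KL}(\tilde\sigma_t\|\sigma_t^*).$$
Also $\pi'-\pi_{t'}^*=(1-\theta)\nu$ with $\nu=\tilde\pi_t-\pi_t^*$, and $\|\nu\|_{t'}^2\le\|\nu\|_t^2+G\Delta t\|\nu\|_1^2$. By (7) and (11),
$$\mathcal D_{t'}[\pi']\le(1-\theta)(1+\theta/4)\,\mathcal D_t[\tilde\pi_t].$$

Up to a constant, $\mathcal G_{t'}[\pi]$ equals the objective of (4) plus $\frac\lambda2\|\pi-\tilde\pi_t\|_{t'}^2$. By (1), the latter term lies in $[0,\lambda r^2\Delta t^2]$ on the feasible set. Therefore
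$$\mathcal D_{t'}[\tilde\pi_{t'}]\le(1-\gamma\Delta t/2)\,\mathcal D_t[\tilde\pi_t]+\lambda r^2\Delta t^2.$$
The upper bound claimed in part 2 never exceeds $\eta$, so it follows by induction. The lower bound is (7).

**Step 4: accuracy.** Let $\pi^{\rm opt}$ minimize $\mathcal L_t$, and put $a=\Lambda\alpha$. Draw $x\sim\pi^{\rm opt}$, then a uniform point of $B(x,a)$, and let $\sigma$ be its law. Its density is at most $e^{\mathsf h(a)}$, so $\mathcal Q[A^*\sigma]\le\mathsf h(a)$. Since $A^*\sigma\ge(1-\alpha)\sigma$, we have $W_1(A^*\sigma,\pi^{\rm opt})\le\alpha\Lambda+a$. Hence
$$\min\mathcal G_t\le\min\mathcal L_t+4G\Lambda\alpha+\tau\mathsf h(\Lambda\alpha).$$
As $\mathcal L_t\le\mathcal G_t$, part 3 follows. Substituting the stated values of $\alpha$ and $\tau$ gives (5). □

### A.2 Proofs of the Lower Bounds

In this section $X$ is the unit sphere, and the paths of an $r$-local curve have speed at most $2r$ in $X$. With $b=1-t$, we have $\kappa_t(x,y)=e^{-2b}e^{2b\,x\cdot y}$. Jensen's inequality gives
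$$\|\pi\|_t^2\ge e^{-2b}\qquad\text{for every distribution }\pi. \tag{13}$$

*Proof of Proposition 1.* Split $m=(m_+,m_-)$ into two blocks of $d/2$ coordinates, and set
$$z=\frac{|m_+|^2-|m_-|^2}{|m|^2},\qquad L=1-z^2-12\big(s-\tfrac14\big)z+24s+3.$$
The least loss at level $t$ increases with slope at least 12, so (A1) holds.

Let $\ell_\pm$ be uniform on $\{z=\pm1\}$, and let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^{d/2}$. Then $K_t\ell_\pm=\Psi((1\pm z)/2)$, where
$$\Psi(a)=e^{-2b}\sum_{j\ge0}\frac{(2b)^{2j}\,\mathbb E\xi^{2j}}{(2j)!}\,a^j.$$
Since $\mathbb E\xi^{2j}\le2/d$ for $j\ge1$, we have $\Psi(1)\le e^{-2b}+1/d$ and, on $[0,1]$, $\Psi''\le b^2e^{-2b}\cosh2b\le1$.

Let $\bar\pi$ minimize $\mathcal L_t$ among mixtures of $\ell_+$ and $\ell_-$. Then $F=F_t[\bar\pi]$ is a function of $z$ with $F''\le-1$, and first-order optimality gives $\langle F,\bar\pi\rangle=\min F(\pm1)$. Thus $F\ge\langle F,\bar\pi\rangle+\frac12(1-z^2)$. By convexity, $\bar\pi$ is a global minimizer and
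$$\mathcal E_t[\pi]\ge\tfrac12\langle1-z^2,\pi\rangle. \tag{14}$$
Comparing $\pi$ with $\ell_\pm$ and using (13), we also get, at $t=\frac14\pm a$ with $a>0$,
$$\mathcal E_t[\pi]\ge12a\langle1\mp z,\pi\rangle-\lambda/(2d). \tag{15}$$

Take $a=\frac14(\epsilon+\lambda/(2d))<1/8$ and $\chi=z-z^3/3$. By (15), $\langle1\mp z,\pi_{1/4\pm a}\rangle\le1/3$. The function $\chi$ is 1-Lipschitz in $z$ and equals $\pm2/3$ at $z=\pm1$. So $\langle\chi,\pi_t\rangle$ increases by at least $2/3$ between these two levels.

On the other hand, $\nabla z\cdot\mathbf n=0$ and $|\nabla z|\le3$. By (14), $\langle\chi,\pi_t\rangle$ changes at rate at most $3r\langle1-z^2,\pi_t\rangle\le6r\epsilon$. Hence $12ar\epsilon\ge2/3$, which gives the stated bound. For an optimal curve, let $\epsilon\to0$.

If $0<\rho\le1/4$, then on the band $\mathbf n\cdot\nabla L\ge12$, while the derivative of the kernel term along $\mathbf n$ has absolute value at most 1. So $F$ increases strictly along $\mathbf n$. The same convexity argument shows that every minimizer lies on $\{s=t\}$, and we are back in the case $\rho=0$. □

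*Proof of Proposition 2, part 1.* Put $\varepsilon=\epsilon+\lambda/d$.

**Step 1: many valleys.** Let $Y_1,\dots,Y_n$ be independent random rotations of $\{\pm e_1,\dots,\pm e_d\}$. A cap of radius 1 has measure at most $e^{-d\cos^2(1)/2}\le e^{-d/7}$. For large $d$, a union bound lets us choose the $Y_i$ at mutual distance at least 1, with $n=4^{J+1}-1$ and $J\ge\max(1,cd)$.

For $x\in[0,8\varepsilon]^n$, define
$$f_x=\min_i\big(x_i+\mathrm{dist}(\cdot,Y_i)\big),\qquad P_x=\Pi_0(f_x).$$
The uniform law on $Y_i$ has squared kernel norm $e^{-2}(1+(\cosh2-1)/d)\le e^{-2}+1/d$. Compare with it for an index minimizing $x_i$, and use (13). This gives
$$\langle f_x,P_x\rangle\le\min_ix_i+\varepsilon\le9\varepsilon. \tag{16}$$

**Step 2: reduction to a soft-min map.** Let $w=\|x-x'\|_\infty\le1/2$. Consider the loss that stays at $f_{x'}$, and the loss whose parameter moves linearly from $x$ to $x'$ during $[0,w]$ and then stays there. Both are 1-Lipschitz in each variable, and the rule gives them the same distribution at level $w$. Hence $W_\infty(P_x,P_{x'})\le4rw$.

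Let $\zeta_i=\min\{1,(2-4\,\mathrm{dist}(\cdot,Y_i))_+\}$ and $p_i(x)=\langle\zeta_i,P_x\rangle$. At each point at most one $\zeta_i$ is positive. So the map $(\zeta_i)_i$ is 4-Lipschitz into $\ell_1^n$, and it is constant within distance $1/4$ of each $Y_i$. By (16), $P_x$ puts mass at most $72\varepsilon$ farther than $1/8$ from $\bigcup_iY_i$. When $4rw\le1/8$, only this mass can contribute to the change of $p$. Therefore
$$\|p(x)-p(x')\|_1\le Cr\varepsilon\|x-x'\|_\infty. \tag{17}$$
Subdividing the segment extends (17) to all $x,x'$.

We also have $p\ge0$ and $\sum_ip_i\le1$. If $\min_ix_i=0$, then (16) and Markov's inequality give $P_x(f_x<4\varepsilon)\ge3/4$. Since $4\varepsilon\le1/4$,
$$\sum_{i:\,x_i<4\varepsilon}p_i(x)\ge3/4. \tag{18}$$
All these properties survive averaging $p$ over simultaneous permutations of its input and output coordinates. We may thus assume that $p_i(x)=p_j(x)$ whenever $x_i=x_j$.

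**Step 3: interlacing.** Let $\delta=4\varepsilon/J$, and take
$$x_i=\delta\lfloor\log_4i\rfloor,\qquad x_i'=\delta\lfloor\log_4(2i)\rfloor.$$
Both vectors lie in $[0,8\varepsilon]^n$, and $\|x-x'\|_\infty\le\delta$. On the block $I_j=[4^j,4^{j+1})$, the vector $p(x)$ has a constant value $a_j$ and total mass $\mu_j=3\cdot4^ja_j$.

For $j<J$, the vector $p(x')$ is constant on $I_j'=[2\cdot4^j,2\cdot4^{j+1})$. This block shares at least $2\cdot4^j$ indices with each of $I_j$ and $I_{j+1}$. Hence
$$\sum_{i\in I_j'}|p_i(x)-p_i(x')|\ge2\cdot4^j(a_j-a_{j+1})=\tfrac23\big(\mu_j-\tfrac14\mu_{j+1}\big).$$
Summing over $0\le j<J$ and using (18) gives $\|p(x)-p(x')\|_1\ge\frac23(\frac34-\frac14)=\frac13$. By (17), $r\ge cJ/\varepsilon^2$. □

*Proof of Proposition 2, part 2.* Fix $y\in X$, and take $L_t=-(t-\mathrm{dist}(\cdot,y))_+$ and $a=4\epsilon\le1/4$. For $t\le a$, the loss vanishes outside $B=B(y,a)$. By Jensen's inequality the minimizer is constant there, and so at most 2.

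At $t=0$ the minimizer is uniform and gives $B$ mass at most $1/2$. At $t=a$, accuracy forces mass at least $3/4$. During a short interval of length $w$, mass can enter $B$ only from the surrounding annulus of width $2rw$, which carries at most $C_d\,a^{d-2}rw$. Summing over $[0,a]$ gives $1/4\le C_d\,r\,a^{d-1}$. □

### A.3 Analysis of the Particle Method

*Proof of Proposition 3.* Put $\theta=1/N$. Each trip has length at most 4 and lasts $\theta^2$, so the curve is $4N^2$-local.

Let $E_j$ be the excess $\mathcal E_t[\hat\pi_t]$ at the start of round $j$, and let $F=F_t[\hat\pi_t]$. The function $F$ is $2G$-Lipschitz, with oscillation at most $8G$. The scouts have total mass $\theta$, so the mean of $F$ over the moving particles is at least $\langle F,\hat\pi_t\rangle-8G\theta$. At their destination, $F\le\min F+2G\theta$. By convexity, $\langle F,\hat\pi_t\rangle-\min F\ge E_j$.

The relocation therefore changes the linear part of $\mathcal L_t$ by at most $-\theta(E_j-10G\theta)$. The quadratic remainder is at most $\theta^2$, and the change of level adds at most $4G\theta^2$ to the excess. Thus
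$$E_{j+1}\le(1-\theta)E_j+15G\theta^2.$$
Since $E_0\le8G$, we obtain $E_j\le8G(1-\theta)^j+15G\theta$. Within a round only mass $\theta$ moves, so the excess is at most $E_j+12G\theta$. Taking $j=\lfloor N^2t\rfloor$ completes the proof. □
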